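# On-Policy Sampling Suffices for Verifiable Rewards: Convergence, Reward Decomposition, and Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) trains a model on its own samples, usually without deliberate exploration. Existing theory suggests that this can be exponentially wasteful. We determine when it is not. Our learner samples on-policy and reweights a mixture of tool-using agents by Bayes' rule. We compare it with an arbitrary competitor that chooses $N$ verifier queries adaptively and sees reward components separately.

First, for sums of positive semidefinite scores such as exact match, F1 and IoU, the data from $M$ epochs recover everything the competitor learns, except with probability $\tilde O(N/M)$ (**Theorem 1**). The bound is independent of model size, tool-call depth and base pass rate. Second, this rate and its quadratic dependence on the number of components are tight up to logarithms (**Theorem 2**). Third, every deterministic verifier with finitely many values obeys a dichotomy: either on-policy sampling attains this rate, or it admits no uniform rate at all (**Theorem 3**). As a consequence, the learner matches every competitor on every target domain. We also prove global convergence from an arbitrary initialization (**Theorem 4**), and show that group-relative updates can be exponentially slower.

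## 1 Introduction

RLVR is now a standard way to teach language and vision-language models to reason and call tools. The model answers each prompt several times, a program scores the answers against a reference, and the model is updated, most often by GRPO (Shao et al., 2024). Visual-ARFT (Liu et al., 2025) uses as few as 20 annotated prompts, with rewards based on format, F1 and semantic similarity. It reports large gains in other domains.

Adams et al. (2026) asked why this works, and divided the question into convergence, reward decomposition and generalization. Their convergence statement concerns stationary points, which may have low reward. Their transfer bound contains a divergence that is infinite for disjoint domains.

Unconditional guarantees are impossible, because some answers cannot be found and some training sets say nothing about the target. We therefore take as our benchmark the best that *any* method could do with the same base model, prompts and verifier. **(Q1)** Does on-policy training reach this benchmark, and how fast? **(Q2)** What is lost by adding reward components together, and which rewards are suitable at all? **(Q3)** Does on-policy training transfer as well as a method designed for the target domain?

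Our contributions are:

- A **convergence theorem for composite rewards** (Theorem 1). For a fixed verifier, one on-policy epoch is worth one optimally chosen query, up to logarithms.
- A **matching lower bound** (Theorem 2). The worst-case price of observing only a noisy average of $K$ components is $K^2$.
- A **characterization of verifiers** (Theorem 3). One combinatorial parameter decides whether on-policy sampling suffices.
- **Generalization guarantees**, for arbitrary target domains (Corollary 1) and arbitrary initial weights (Theorem 4).

The results count verifier calls rather than computation, and the learner is an exact Bayesian one. Section 5 shows that the choice of update matters: GRPO's advantages lose the guarantee.

## 2 Related Work

**GRPO and Composite Rewards.** Vojnovic and Yun (2025) and Davis and Recht (2025) study what GRPO optimizes, and Zhou et al. (2026) analyze its gradient estimator. Liu et al. (2026) normalize reward components separately. These works do not compare on-policy data with other ways of querying the verifier. Feng et al. (2025) derive a confidence-weighted penalty on wrong answers from a likelihood principle. Equation (1) below is of that type.

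**Exploration and the Base Model.** Yue et al. (2025) question whether RLVR goes beyond what the base model can already sample. Xie et al. (2024) prove an exponential gap between a passive method and active exploration. Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) establish barriers in terms of base-model coverage. The general near-optimal algorithms of Foster et al. (2021), like greedy query selection (Dasgupta, 2004), choose queries for their information value. We show when responses need not be chosen this way.

**Posterior Sampling.** Our learner is a form of Thompson sampling (Thompson, 1933). The linear-bandit bound of Russo and Van Roy (2016) involves the rank of the reward matrix, which for exact match is the number of possible answers. In general, posterior sampling can be far worse than the best strategy (Russo and Van Roy, 2018). Dong et al. (2019) exploit alignment between actions and parameters, with dimension-dependent bounds. Guha and Munagala (2014) study competitive guarantees for independent arms. We know of no earlier dimension-free competitive guarantee for these rewards under arbitrary priors, and of no characterization like Theorem 3.

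**Borrowed Techniques.** Comparing experiments by simulation goes back to Blackwell (1953). Our use of Pinsker's inequality and the Frobenius norm follows Russo and Van Roy (2016). The recursive checking in Lemma 2 adapts the rewinding idea of Schulman (1992); see also Feige et al. (1994).

## 3 Theoretical Framework

### 3.1 Preliminaries and Notation

There are $n$ training prompts $x_1,\dots,x_n$ and a set $\mathcal Y$ of answers, which is finite except in Theorem 3. The letter $C$ denotes absolute constants.

**Definition 1 (Mixture Policy).** Let $\mathcal H$ be a finite set of agents. On prompt $x$, agent $h$ reasons, calls tools to any depth, and returns $h(x)\in\mathcal Y$. A distribution $\nu$ on $\mathcal H$ defines the policy
$$\pi_\nu(y\mid x)=\nu\{h:h(x)=y\}.$$
The base model has weights $\mu$. The reference answers are $z_i=h^*(x_i)$ for an unknown $h^*\in\mathcal H$.

An agent can be a parameter setting together with its random seeds. Every joint distribution of answers has this form, so learning about one prompt may affect the others in any way.

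### 3.2 Composite Verifiable Rewards

**Definition 2 (Composite Reward).** A composite reward is $R=\sum_{k=1}^K w_kR_k$, where $R_k:\mathcal Y\times\mathcal Y\to[0,1]$ and the weights are positive and sum to one. Write $w=\min_k w_k$.

Submitting $y$ on prompt $x_i$ returns a finite-valued reward $r\in[0,1]$ with mean $R(y,z_i)$. Its law is a known function of the component scores, and any noise is independent across calls. The verifier is *deterministic* if $r=R(y,z_i)$.

A format reward depends only on the response. It says nothing about $h^*$ and can be subtracted, so we omit it.

### 3.3 The On-Policy Learner and Its Competitors

**Definition 3 (On-Policy Learner).** Start from $\mu_0=\mu$. In epoch $t=0,1,\dots$, draw $G_t\ge1$ independent rollouts from $\pi_{\mu_t}$ on each prompt. Obtain $\mu_{t+1}$ by multiplying $\mu_t(h)$ by the likelihood of the observed rewards under $h$ and normalizing.

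For one rollout $y$ and an exact-match verifier, this is a natural policy gradient step of size one. Writing $\pi=\pi_\nu(y\mid x)<1$, the update is
$$\nu'=\nu+\frac{r-\pi}{1-\pi}\,\tilde\nabla\log\pi,\qquad (\tilde\nabla\log\pi)(h)=\nu(h)\left(\frac{\mathbf 1\{h(x)=y\}}{\pi}-1\right).\tag{1}$$
The baseline is the model's own confidence, where GRPO uses the group's mean reward.

**Definition 4 (Competitor and Recovery Error).** An *$N$-query competitor* is any randomized adaptive procedure that asks $N$ queries $(i,y,k)$ and receives the exact values $R_k(y,z_i)$. Its *transcript* is the list of queries and answers.

The *recovery error* $\mathrm{Err}$ is the smallest probability of failing to output this transcript, over all functions of the learner's data and the competitor's random seed.

The competitor may know $\mu$ and the target task, and has unlimited computation. Any method that makes $T$ ordinary verifier calls is a competitor with $N=KT$, whatever curriculum, bonus or search it uses. The learner does not know the competitor.

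## 4 Main Results

Complete proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 1 (Calibrated Base Model).** The reference agent is drawn as $h^*\sim\mu$.

This permits an exponentially small base pass rate. Theorem 4 does not use it.

**Assumption 2 (Positive Semidefinite Scores).** Each matrix $(R_k(y,z))_{y,z\in\mathcal Y}$ is symmetric and positive semidefinite.

**Assumption 3 (Finite Resolution).** Distinct values of each $R_k$ differ by at least $\gamma\in(0,1]$.

Exact match, up to any equivalence of answers, satisfies both with $\gamma=1$. Positive semidefiniteness of overlap scores is classical (see Gower, 1971). For nonempty sets it follows from
$$\mathrm{F1}(y,z)=2\int_0^\infty |y\cap z|\,e^{-s|y|}e^{-s|z|}\,ds,\qquad \mathrm{IoU}=\sum_{j\ge1}(\mathrm{F1}/2)^j$$
and the Schur product theorem. For sets of size at most $\ell$, both scores have $\gamma\ge1/(2\ell^2)$. The embedding score $(1+\cos)/2$ satisfies Assumption 2 and is treated in Proposition 1.

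### 4.2 Convergence under Composite Rewards

**Theorem 1 (On-Policy Sampling Is Universal).** *Under Assumptions 1–3, for any group sizes, every $N$-query competitor satisfies, after $M$ epochs,*
$$\mathrm{Err}\le C\,\frac{N\ln^5(4M/\gamma)}{w^2\gamma^4M}.$$

*Proof Sketch.*

**Step 1 (Rollouts Find the Signal).** A query splits the possible references into sets with separated mean embeddings. A rollout has the same law as the reference, so it varies along the separating direction. An answer with posterior error $\varepsilon$ therefore receives $\Omega(w^2\gamma^4\varepsilon^2)$ information per epoch.

**Step 2 (One Query).** We charge this information to the entropy of that answer alone. Its error after $t$ epochs is then $\tilde O(1/(w^2\gamma^4t))$, whatever the entropy of $h^*$.

**Step 3 (Adaptive Queries).** Resolving the queries one after another would take about $N^2$ epochs. Instead we follow tentative answers and recheck them on dyadic time scales. This happens only in the analysis. ∎

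**Remark 1 (Interpretation).** The bound does not involve $|\mathcal H|$, $|\mathcal Y|$, tool-call depth or coverage. With $G_t=1$, the learner uses $nM$ rollouts. On a small training set, no exploration scheme can therefore save much.

**Remark 2 (Approximate Sampling).** Suppose the rollouts instead come from a policy that is pointwise at least $\rho\,\pi_{\mu_t}$. The information in Step 1 shrinks by at most the factor $\rho$, so the bound grows by at most $1/\rho$.

Without finite resolution, a polynomial guarantee holds against competitors whose observations are noisy.

**Proposition 1 (Continuous Scores).** *Suppose Assumptions 1 and 2 hold. Let the competitor's $j$-th query return only $\mathbf 1\{U_j\le R_k(y,z_i)\}$, where the independent uniform variables $U_j$ are hidden from it but available for recovery. For $M\ge N$,*
$$\mathrm{Err}\le N\,\big(8w^2\lfloor M/N\rfloor\big)^{-1/4}.$$

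### 4.3 Reward Decomposition and the Choice of Verifier

With equal weights, Theorem 1 says that adding $K$ components together costs at most a factor $K^2$. This is sharp.

**Theorem 2 (Matching Lower Bound).** *For all $N,M,K\ge1$, there is an instance satisfying Assumptions 1–3, with $K$ equally weighted components, $\gamma=1$ and $n=N$, on which the learner with $G_t=1$ has*
$$\mathrm{Err}\ge\frac1{96}\min\left\{1,\frac{K^2N}{M}\right\}$$
*against some $N$-query competitor. The verifier is deterministic exact match for $K=1$, and has Bernoulli rewards for $K\ge2$.*

We next drop positive semidefiniteness and symmetry. The only obstruction turns out to be a large family of distinctions that one outside response detects and the references themselves do not.

**Definition 5 (Blind Number).** The *blind number* $b(R)$ is the supremum of all $m$ for which there are a response $y$ and pairs $(u_1,u_1'),\dots,(u_m,u_m')$ in $\mathcal Y$, not necessarily distinct, such that:

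- $R(y,u_j)\ne R(y,u_j')$ for every $j$;
- $R(v,u_j)=R(v,u_j')$ whenever $v\in\{u_i,u_i'\}$ and $i\ne j$.

**Theorem 3 (Verifier Dichotomy).** *Let $\mathcal Y$ be any set, and let $R$ be a deterministic single-component verifier with finitely many values. Suppose Assumption 1 holds.*

1. *If $b(R)<\infty$, there is a constant $C_R$ with the following property. For all $N,M$, there is a schedule of group sizes, depending only on $R,N,M$ and using at most $M$ rollouts per prompt, such that every instance and every $N$-query competitor satisfy*
$$\mathrm{Err}\le C_R\,\frac{N\ln^4(2M)}{M}.$$
2. *If $b(R)=\infty$, then for every rollout budget and every $\delta>0$ there are a one-prompt instance and a one-query competitor with $\mathrm{Err}\ge\frac12-\delta$ under every schedule.*

*Proof Sketch.*

**Step 1 (Finite VC Dimension).** By Ramsey's theorem, a finite blind number forces a finite VC dimension.

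**Step 2 (Sampling Blind Pairs).** Two references that a large group fails to distinguish are then rarely distinguished by a fresh rollout. If the query often separated such pairs, independent copies would violate the bound on $b(R)$.

**Step 3 (Both Directions).** The simulation from Theorem 1 gives the first claim. The uniform prior on many blind pairs gives the second. ∎

**Remark 3 (Examples).** Exact match and the asymmetric verifier $\mathbf 1\{y\ge z\}$ have blind number 1. The verifier "the reference is a substring of the response" has infinite blind number, because a response listing half the candidates is far more informative than any single candidate.

### 4.4 Generalization

Recovering the transcript gives a guarantee for all downstream tasks at once.

**Corollary 1 (Transfer to Any Domain).** *Suppose Assumption 1 holds. Draw a target prompt $x$ independently from any distribution, and score an answer $y$ by $U(y,h^*(x))\in[0,1]$. Suppose a competitor attains expected score $V$. Then the consensus answer*
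$$\arg\max_y\ \mathbb E_{y'\sim\pi_{\mu_M}(\cdot\mid x)}U(y,y')$$
*has expected score at least $V-\mathrm{Err}$. If $U$ is positive semidefinite, a single sample from $\pi_{\mu_M}$ has expected score at least $1-2(1-V+\mathrm{Err})$.*

For exact match, the consensus answer is the plurality vote. The source and target domains may be disjoint.

The next result removes the calibration assumption. Define the training loss of an answer list by
$$\mathcal L(y_{1:n},h)=1-\frac1n\sum_iR(y_i,h(x_i)).$$
Write $\mathcal L(\nu,h)$ for its mean when the answers are sampled from $\pi_\nu$.

**Theorem 4 (Global Convergence from Any Initialization).** *Let the verifier be deterministic and satisfy Assumptions 2 and 3. Suppose some $N$-query competitor outputs answers with expected training loss at most $\varepsilon$ for every $h^*\in\mathcal H$.*

*Start from any $\mu$ with full support. For $nM$ steps, draw one on-policy rollout on a uniformly random prompt and apply Bayes' rule. Then, for every $h^*\in\mathcal H$,*
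$$\frac1{nM}\sum_{t<nM}\mathbb E\,\mathcal L(\mu_t,h^*)\le2\varepsilon+47\sqrt{\frac{N\ln(1/\mu(h^*))}{w^2\gamma^4M}}.$$

*Proof Sketch.* If the competitor could learn much about an agent drawn from $\mu_t$, then rollouts quickly eliminate weight. Otherwise the remaining agents nearly agree, and their answers are either nearly correct or quickly eliminated. The eliminated fractions sum to at most $\ln(1/\mu(h^*))$. ∎

**Remark 4 (Unseen Prompts).** Each $\mu_t$ is $\mu$ conditioned on a set containing $h^*$, so $D_{\mathrm{KL}}(\mu_t\|\mu)\le\ln(1/\mu(h^*))$. Suppose the $n\ge8$ prompts are i.i.d. By the PAC-Bayes theorem (Maurer, 2004), with probability at least $1-\delta$, population loss exceeds training loss by at most $\sqrt{\ln(2\sqrt n/(\delta\mu(h^*)))/(2n)}$ for all $t$.

## 5 A Controlled Example

In place of experiments, we analyze an instance that isolates the role of the baseline.

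Call an on-policy method *group-relative* if, after a group on prompt $x$, it reweights each agent by a factor depending only on $h(x)$, and makes no change when all rewards in the group are zero. Natural gradient steps with GRPO's advantages and no KL term have this form, both in the weights and in their logits.

Let $h=(u_1,\dots,u_m)$ have independent coordinates under $\mu$. Each equals $0$ with probability $2/3$ and is otherwise uniform on $\{1,\dots,3^m\}$. Prompt $i\le m$ has answer $u_i$. A final prompt has answer $(\mathbf 1\{u_i\ne0\})_{i\le m}$. The verifier is exact match, and $h^*\sim\mu$.

**Proposition 2 (Exponential Separation).** *On the final prompt, the learner of Definition 3 reaches expected pass rate $0.99$ after $\tilde O(m^2)$ rollouts. Every group-relative method has expected pass rate at most $(T+1)(7/9)^m$ after $T$ rollouts.*

*Proof.* Submitting $0$ on the first $m$ prompts determines the final answer. Theorem 1 and Corollary 1 give the first claim.

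For the second, fix $h^*$ and let $B=\{i:u_i^*\ne0\}$. Call the prompts in $B$ and the final prompt *hard*. Until a hard prompt is solved, all updates depend only on coordinates outside $B$. The coordinates in $B$ therefore keep their initial joint law.

During that time, each rollout on a hard prompt succeeds with probability at most $3^{-|B|}$. Take a union bound over the $T$ training rollouts and one test rollout, and use $\mathbb E\,3^{-|B|}=(7/9)^m$. ∎

The base pass rate on the final prompt is $(5/9)^m$. On-policy training can thus go exponentially beyond the base model, provided here that it learns from groups in which every answer is wrong.

## 6 Discussion and Broader Impact

**Practical Guidelines.** The results suggest three design rules.

1. Prefer positive semidefinite similarity scores to containment checks.
2. Avoid very small component weights, since the cost can grow as $1/w^2$.
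3. Try learning from all-wrong groups before adding exploration bonuses. Such failures are common among tool-using rollouts (Kang et al., 2026).

**Limitations.** Exact reweighting may be computationally infeasible, and we do not prove that gradient training of a neural network approximates it. Tool calls are treated as free. Optimal transfer requires Assumption 1, and Theorem 4 requires $h^*\in\mathcal H$. We do not claim that the dependence on $\gamma$ is optimal, or that $K^2$ is necessary for deterministic sums. The constant $C_R$ comes from Ramsey's theorem and may be large.

## 7 Conclusion

For positive semidefinite verifiers of fixed resolution, on-policy sampling with Bayesian updates collects what any querying strategy can collect, in a nearly linear number of epochs. The blind number identifies all deterministic finite-valued verifiers for which such a guarantee is possible. Whether a first-order method on a neural policy can inherit it remains open.

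## Appendix A: Complete Proofs

Under Assumption 2, write $R_k(y,z)=\langle\psi_k(y),\psi_k(z)\rangle$ and $\psi=\bigoplus_k\sqrt{w_k}\,\psi_k$. Then $R(y,z)=\langle\psi(y),\psi(z)\rangle$ and $\|\psi\|\le1$. Every query is a linear functional:
$$R_k(y,z)=\langle a,\psi(z)\rangle\quad\text{for some }a=a(y,k)\text{ with }\|a\|^2\le1/w.\tag{2}$$

Suppose Assumption 3 also holds, and a query's value everywhere on a set $E$ exceeds its value everywhere on a set $E'$. By Cauchy–Schwarz, any averages $m_E$ and $m_{E'}$ of $\psi$ over these sets satisfy
$$\|m_E-m_{E'}\|^2\ge w\gamma^2.\tag{3}$$

Under Assumption 1, $\mu_t$ is the posterior of $h^*$. Given the history, a rollout on $x_i$ is therefore an independent copy of $z_i$.

### A.1 Proof of Theorem 1

**Lemma 1 (One Query).** *Condition on any history at the start of an epoch, and fix a query. After $t$ further epochs, where $1\le t\le M$, the posterior mode of its answer is wrong with probability at most $A/t$, where*
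$$A=\frac{9\ln^2(4M/\gamma)}{w^2\gamma^4}.$$

*Proof.* Let $X=R_k(y,z_i)$. It takes at most $2/\gamma$ values.

**Step 1: Information in One Epoch.** Work under the current posterior, and suppose $\varepsilon=1-\max_c\Pr(X=c)>0$. Take a median $c$. The events $X>c$ and $X<c$ each have probability at most $1/2$, and together have probability at least $\varepsilon$. One of them, written $\{z_i\in E\}$, thus has probability $p\in[\varepsilon/2,1/2]$.

Put
$$u=\mathbb E[\psi(z_i)\mid z_i\in E]-\mathbb E[\psi(z_i)\mid z_i\notin E].$$
By (3), $\|u\|^2\ge w\gamma^2$.

Let $Y$ be one rollout on $x_i$, with reward $r$. Given $Y$, the mean of $r$ differs between the two events by $\langle\psi(Y),u\rangle$. Since $r\in[0,1]$, Pinsker's inequality gives
$$I(\mathbf 1\{z_i\in E\};r\mid Y)\ge2p(1-p)\,\mathbb E\langle\psi(Y),u\rangle^2.$$
Because $Y$ has the law of $z_i$,
$$\mathbb E\langle\psi(Y),u\rangle^2\ge\operatorname{Var}\big(\mathbb E[\langle\psi(Y),u\rangle\mid\mathbf 1\{Y\in E\}]\big)=p(1-p)\|u\|^4.$$
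Now $p(1-p)\ge\varepsilon/4$. By data processing, the epoch carries at least $\alpha\varepsilon^2$ nats about $X$, where $\alpha=w^2\gamma^4/8$.

**Step 2: Entropy Decay.** Let $H_s$ and $\bar\varepsilon_s$ be the expected posterior entropy and error of $X$ after $s$ further epochs. Step 1 and Jensen's inequality give $H_s-H_{s+1}\ge\alpha\bar\varepsilon_s^2$.

Fano's inequality and the bound $\varepsilon\ln(e/\varepsilon)\le\varepsilon\ln t+1/t$ give
$$H_s\le\lambda\bar\varepsilon_s+1/t,\qquad\lambda=\ln(4M/\gamma).$$
Set $g_s=H_s-1/t$, which is nonincreasing. If $g_t>0$, then $g_{s+1}\le g_s-\alpha g_s^2/\lambda^2$ for all $s<t$. Hence $1/g_{s+1}\ge1/g_s+\alpha/\lambda^2$.

In all cases, $g_t\le\lambda^2/(\alpha t)$. Entropy is at least $-\ln(1-\varepsilon)\ge\varepsilon$, so $\bar\varepsilon_t\le H_t\le A/t$. ∎

**Lemma 2 (Simulation).** *Suppose training can be run in consecutive phases of prescribed lengths. Let $A\ge1$ have this property: given any history and any query, after a phase of length $t\le M$, the posterior mode of the answer is wrong with probability at most $A/t$.*

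*Then there is a list of phase lengths, depending only on $A,N,M$ and summing to at most $M$, after which every $N$-query competitor has*
$$\mathrm{Err}\le C\,\frac{AN\ln^3(2M)}{M}.$$

*Proof.* We may assume $N\le M$. Fix the competitor's seed, so that it is a decision tree. Add arbitrary queries so that the tree has infinite depth and a branch for every answer. Call a downward path from any node *true* if every edge carries the correct answer to its query. Set
$$\kappa=\lceil\log_2N\rceil+1,\qquad\delta=\frac1{8(\kappa+1)},\qquad t_0=\lceil A/\delta\rceil.$$

**Step 1: Recursive Checking.** We define a routine $S_j(v)$ that returns a path of at most $2^j$ edges from node $v$.

The routine $S_0(v)$ runs a phase of length $t_0$ and returns the edge given by the posterior mode.

For $j\ge1$, run $S_{j-1}(v)$ to obtain $P'$, and run $S_{j-1}$ from the end of $P'$ to obtain $P''$. Then run a phase of length $2^jt_0$. Return the longest prefix of $P'P''$ that agrees with the new posterior modes.

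The phase lengths do not depend on the data. For $S_\kappa$, their sum is
$$T_\kappa=(\kappa+1)2^\kappa t_0\le36AN(\kappa+1)^2.$$

**Step 2: Expected Progress.** The queries checked by the last phase of $S_j$ are fixed before that phase begins. By a union bound, all their modes are correct with probability at least $1-\delta$. In that case the returned path is true.

Let $W_j$ be the returned length if the path is true, and $0$ otherwise. Define $W'$ and $W''$ in the same way for the two subcalls. Then
$$W_j\ge W'+W''-2^{j-1}\mathbf 1\{P'\text{ is not true}\}-2^j\mathbf 1\{\text{some new mode is wrong}\}.$$
Indeed, the right side is nonpositive if either event occurs. Otherwise the routine returns the longest true prefix of $P'P''$, which has length at least $W'+W''$.

Induction gives $\mathbb EW_j\ge2^j(1-2(j+1)\delta)$, conditionally on any starting history. In particular $\mathbb EW_\kappa\ge\frac34 2^\kappa$. Markov's inequality applied to $2^\kappa-W_\kappa$ yields $\Pr(W_\kappa\ge N)\ge1/2$.

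**Step 3: Amplification.** Let $J=\lceil4\ln(2M)\rceil$ and $t=\lfloor M/(2J)\rfloor$. If $t<T_\kappa$, then $M<2JT_\kappa$, and the claimed bound exceeds one for suitable $C$.

Otherwise perform $J$ rounds. In each, run $S_\kappa$ from the root and then a phase of length $t$. *Accept* if the path has at least $N$ edges and its first $N$ edges agree with the new modes. Output the first accepted prefix.

In each round, a mode in this last check is wrong with conditional probability at most $AN/t\le1/4$. Each round therefore accepts with conditional probability at least $1/4$. Acceptance is determined by the observed data, so the probability that no round accepts is at most $(3/4)^J\le1/M$.

The probability that some round accepts a false prefix is at most $JAN/t\le4J^2AN/M$. A true path of length $N$ from the root is the competitor's transcript. ∎

For Theorem 1, let a phase of length $t$ consist of $t$ epochs, and combine the two lemmas. Unused epochs cannot increase $\mathrm{Err}$. ∎

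### A.2 Proof of Proposition 1

Fix a query $X=\langle a,\psi(z_i)\rangle$ as in (2). Let $\Sigma$ be the posterior covariance of $\psi(z_i)$, and let $v=a^\top\Sigma a$.

Given a rollout $Y$, we have $\operatorname{Cov}(X,r)=a^\top\Sigma\psi(Y)$ and $\operatorname{Var}(r)\le1/4$. The posterior mean predicts at least as well as linear regression on $r$. One epoch therefore reduces the expected posterior variance by at least
$$4\,\mathbb E(a^\top\Sigma\psi(Y))^2\ge4a^\top\Sigma^3a\ge4v^3/\|a\|^4\ge4w^2v^3.$$
The middle inequality is Jensen's inequality in an eigenbasis of $\Sigma$.

The expected variances thus satisfy $\bar v_{s+1}\le\bar v_s-4w^2\bar v_s^3$, which gives $\bar v_t\le(8w^2t)^{-1/2}$.

Simulate the queries in order, spending $t=\lfloor M/N\rfloor$ epochs on each. Answer query $j$ by comparing $U_j$ with the posterior mean $\hat X$. This answer is wrong with probability $\mathbb E|X-\hat X|\le(8w^2t)^{-1/4}$. A union bound finishes the proof. ∎

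### A.3 Proof of Theorem 2

**Step 1: The Instance.** Put $w=1/K$ and $p=\min\{1/2,\,1/(24w^2M)\}$, and choose an integer $S\ge2^M/p$. The $N$ references are independent. Each is $0$ with probability $p$ and otherwise uniform on $\{1,\dots,S\}$.

One component is exact match, and the others equal $1/2$. Rewards are Bernoulli with mean $(1-w)/2+w\mathbf 1\{y=z_i\}$. The competitor asks, for each $i$, whether $z_i=0$. The posterior remains a product, so the $N$ learning processes are independent.

**Step 2: Few Informative Rollouts.** Consider one prompt. Let $P_z$ be the law of its data when the reference is $z$, and let $P_+$ be the average of $P_z$ over $z\ge1$.

The posterior odds of $0$ equal $p/(1-p)$ times a likelihood ratio, so their mean under $P_+$ is at most $2p$. The expected number of rollouts equal to $0$ is therefore at most $2pM$.

Once the learner's randomness is fixed, fewer than $2^M$ answers can be submitted across all reward histories. For uniform $z\ge1$, the expected number of rollouts equal to $z$ is thus at most $M2^M/S\le pM$.

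**Step 3: Testing Error.** The reward laws under $z$ and $0$ differ only on rollouts in $\{0,z\}$. For $K=1$, coupling gives $\mathrm{TV}(P_+,P_0)\le3pM\le1/2$.

For $K\ge2$, each such rollout contributes divergence $w\ln\frac{1+w}{1-w}\le4w^2$. Convexity and the chain rule give $D_{\mathrm{KL}}(P_+\|P_0)\le12w^2pM\le1/2$. Pinsker's inequality again gives $\mathrm{TV}(P_+,P_0)\le1/2$.

Each of the $N$ independent bits thus has Bayes error at least $p/2$. Hence
$$\mathrm{Err}\ge1-(1-p/2)^N\ge\tfrac12\min\{1,Np/2\},$$
which implies the claim. ∎

### A.4 Proof of Theorem 3

Let $R$ take at most $L\ge2$ values. We use three standard facts:

- Boolean combinations of a fixed number of classes of finite VC dimension have finite VC dimension.
- A class has finite VC dimension if and only if its dual does (Assouad, 1983).
- For a class of VC dimension at most $d\ge1$, with probability at least $1-1/t$, a sample of $t$ i.i.d. points meets every set in the class of probability above $Cd\ln(2t)/t$ (Blumer et al., 1989).

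**Step 1: Finite VC Dimension.** Suppose $b=b(R)<\infty$, and put
$$D(u,u')=\{v:R(v,u)\ne R(v,u')\}.$$
Suppose these sets had infinite VC dimension. By the first two facts, for some value $c$, the sets $\{u:R(y,u)=c\}$ would shatter arbitrarily large finite sets of references.

Order such a set, and color each pair $u<u'$ by $(R(u,u'),R(u',u))$. Ramsey's theorem gives a monochromatic subset of size $2(b+1)$. Split it into consecutive pairs.

Every member of another pair lies on the same side of both members of a given pair, so it does not distinguish them. Shattering supplies a response $y$ that separates every pair. This contradicts the definition of $b$. Let $d\ge1$ be a finite bound on the VC dimension.

**Step 2: One Group Resolves One Query.** Fix a history and a query $R(y,z_i)$. Let $\nu$ be the posterior law of $z=z_i$, and draw a group of $t$ rollouts on $x_i$. Let $z'$ be a conditionally independent copy of $z$ given these rollouts and their rewards. Then $z'\sim\nu$, and no rollout lies in $D(z,z')$.

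Put $\eta=Cd\ln(2t)/t$, and let $F$ be the event
$$R(y,z)\ne R(y,z')\quad\text{and}\quad\nu(D(z,z'))\le\eta.$$
Write $f=\Pr(F)$. By the third fact, the guess $R(y,z')$ is wrong with probability at most $f+1/t$. The posterior mode does at least as well.

If $f>0$, draw $b+1$ independent pairs from the law of $(z,z')$ given $F$. Each member has law at most $\nu/f$. It therefore distinguishes any specified other pair with probability at most $\eta/f$.

The response $y$ separates all $b+1$ pairs. By the definition of $b$, some member must distinguish some other pair. Thus $1\le2b(b+1)\eta/f$.

The mode consequently errs with probability at most $(1+Cb(b+1)d\ln(2M))/t$ for $t\le M$. Apply Lemma 2, with a phase of length $t$ consisting of one epoch of group size $t$. This proves the first claim.

**Step 3: Infinite Blind Number.** Take $y$ and $m$ pairs as in Definition 5. Use one prompt and $2m$ equally likely agents, one for each listed reference. The competitor queries $y$.

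Fix the learner's randomness and a budget of $M$ rollouts. The learner is then a decision tree with at most $L^M$ internal nodes, each labeled by a sampled agent. If neither agent of pair $j$ labels a node, the references $u_j$ and $u_j'$ produce identical data.

The competitor's answers on these two references differ, so recovery fails on at least one of them. Hence $\mathrm{Err}\ge\frac12(1-L^M/m)$. Take $m$ large. ∎

### A.5 Proof of Corollary 1

Apply the competitor's output rule to the recovered transcript. Its expected score is at least $V-\mathrm{Err}$. The consensus answer maximizes the posterior expected score, so it does at least as well.

If $U$ is positive semidefinite, let $\phi$ be its feature map, and let $m$ be the posterior mean of $\phi(h^*(x))$. A sampled answer has conditional expected score $\|m\|^2$. For every $y$, we have $\|m\|^2\ge2\langle\phi(y),m\rangle-1$. Choose the consensus answer for $y$ and take expectations. ∎

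### A.6 Proof of Theorem 4

For weights $\nu$, let $m_i$ and $\Sigma_i$ be the mean and covariance of $\psi(h(x_i))$ under $h\sim\nu$. With $Y,Z$ drawn independently from $\pi_\nu(\cdot\mid x_i)$, define
$$\Phi(\nu)=\sum_i\mathbb E\big(R(Y,Z)-R(Y,z_i)\big)^2.$$
Splitting into variance and squared bias over $Z$, and then averaging over $Y$, gives
$$\Phi(\nu)\ge\sum_i\Big(\operatorname{Tr}\Sigma_i^2+\langle m_i,m_i-\psi(z_i)\rangle^2\Big).\tag{4}$$

**Step 1: Elimination.** Let $f_t$ be the fraction of weight eliminated at step $t$. Rewards lie in $[0,1]$, so $\mathbb E[f_t\mid\mu_t]\ge\Phi(\mu_t)/n$. Since $h^*$ survives,
$$\sum_tf_t\le-\sum_t\ln(1-f_t)\le\ln(1/\mu(h^*)).$$
Therefore
$$\frac1{nM}\sum_{t<nM}\mathbb E\,\Phi(\mu_t)\le\frac{\ln(1/\mu(h^*))}{M}.\tag{5}$$

**Step 2: A Heavy Leaf.** Fix $\nu$. Choose a seed for which the competitor's loss, averaged over $h\sim\nu$, is at most $\varepsilon$. Descend its decision tree, always taking a conditional median answer of positive probability. Let the resulting leaf have mass $1-\delta$. We claim that
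$$\Phi(\nu)\ge\frac{w^2\gamma^4\delta^2}{512N}.\tag{6}$$

Assume $\delta>0$. At each node, first remove the agents above the median, and then those below it. This gives at most $2N$ disjoint pieces, each of mass at most $1/2$, with total mass $\delta$. Ignore pieces of mass zero.

Take the shortest initial list $E_1,\dots,E_s$ with total mass at least $\delta/4$. Its complement $E_0$ has mass at least $1/4$. Write
$$p_j=\nu(E_j),\qquad u_{ij}=\mathbb E[\psi(h(x_i))\mid E_j]-m_i.$$
For $j\ge1$, let $i(j)$ be the prompt queried when $E_j$ was removed. That query separates $E_j$ from $E_0$ by a threshold, so (3) gives
$$\|u_{i(j),j}-u_{i(j),0}\|\ge\Delta:=\sqrt w\,\gamma.$$

Also $\Sigma_i\succeq\sum_{j=0}^sp_ju_{ij}u_{ij}^\top$. It follows that
$$\operatorname{Tr}\Sigma_i^2\ge\sum_{j,j'}p_jp_{j'}\langle u_{ij},u_{ij'}\rangle^2\ge\sum_{j=0}^sp_j^2\|u_{ij}\|^4.$$

If $\|u_{i0}\|\ge\Delta/2$ for some $i$, then (4) gives $\Phi(\nu)\ge\Delta^4/256$. Otherwise $\|u_{i(j),j}\|\ge\Delta/2$ for every $j\ge1$, and
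$$\Phi(\nu)\ge\frac{\Delta^4}{16}\sum_{j\ge1}p_j^2\ge\frac{\Delta^4}{16}\cdot\frac{(\delta/4)^2}{2N}.$$
Both cases give (6).

**Step 3: From Agreement to Accuracy.** Let $\hat y_{1:n}$ be the competitor's output at this leaf. Using it for every $h$ increases the average loss by at most $\delta$. Hence
$$\frac1n\sum_i(1-\|m_i\|^2)\le\frac2n\sum_i\big(1-\langle\psi(\hat y_i),m_i\rangle\big)\le2(\varepsilon+\delta).$$
Using (4), Cauchy–Schwarz and (6), we obtain
$$\begin{aligned}\mathcal L(\nu,h^*)&=\frac1n\sum_i\Big(1-\|m_i\|^2+\langle m_i,m_i-\psi(z_i)\rangle\Big)\\&\le2\varepsilon+2\delta+\sqrt{\Phi(\nu)/n}\\&\le2\varepsilon+\frac{47\sqrt{N\Phi(\nu)}}{w\gamma^2}.\end{aligned}$$
Set $\nu=\mu_t$, average over $t$, and apply Jensen's inequality with (5). ∎
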